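\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\Cb}{\mathbf{C}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Kb}{\mathbf{K}}
\newcommand{\Qb}{\mathbf{Q}}
\newcommand{\Sm}{\mathbf{S}}
\newcommand{\Ub}{\mathbf{U}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Yb}{\mathbf{Y}}
\newcommand{\Zb}{\mathbf{Z}}
\newcommand{\cb}{\mathbf{c}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\rb}{\mathbf{r}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
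\newcommand{\zb}{\mathbf{z}}
\newcommand{\vtheta}{\boldsymbol{\theta}}
\newcommand{\vmu}{\boldsymbol{\mu}}
\newcommand{\vzeta}{\boldsymbol{\zeta}}
\newcommand{\vomega}{\boldsymbol{\omega}}
\newcommand{\vGamma}{\boldsymbol{\Gamma}}
\newcommand{\vLambda}{\boldsymbol{\Lambda}}
\newcommand{\vSigma}{\boldsymbol{\Sigma}}
\newcommand{\vPhi}{\boldsymbol{\Phi}}
\newcommand{\vPi}{\boldsymbol{\Pi}}
\newcommand{\vDelta}{\boldsymbol{\Delta}}
\newcommand{\vOmega}{\boldsymbol{\Omega}}

\begin{document}

\title{Belief Propagation Attains the Minimum Sampling Rate for Stable Joint Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the multiple measurement vector problem, $J$ dependent signals are observed through one sensing matrix. We determine the minimum sampling rate at which they can be recovered with mean square error proportional to the noise variance. The result holds for every $J$ and every memoryless source with a finite second moment. The rate is a maximum, over subspaces of $\R^J$, of a conditional information dimension taken at the worst range of scales. No matrix and no decoder can do better. Belief propagation attains every larger rate on a sparse matrix whose columns carry random gains. It needs no spatial coupling, and the column degree depends only on $J$ and the gap to the limit. The formula also settles the case of a single signal, where it can differ from both the R\'enyi information dimension and the MMSE dimension. The same method gives the whole rate region of stable distributed compressed sensing.
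\end{abstract}

\section{Introduction}

Compressed sensing (CS) \cite{CRT,Donoho} recovers a structured signal of length $N$ from $M<N$ linear measurements. Recovery is called stable if it amplifies the measurement noise by at most a constant factor. Two basic questions are how small the sampling rate $\delta=M/N$ can be under this requirement, and whether a fast decoder reaches that rate.

Distributed CS \cite{DCS} asks these questions for $J$ dependent signals. In the multiple measurement vector (MMV) problem, all of them pass through the same matrix. Kim, Chang, Jung, Baron and Ye \cite{Kim} derived vector belief propagation (BP) on sparse matrices for Gaussian signals with a common support of density $\epsilon$. Their state evolution reaches the optimal rate $\delta=\epsilon$ when both the degree of the factor graph and $J$ tend to infinity. James--Stein denoisers reach the same rate as $J\to\infty$ \cite{DJoM,Dey}. For finite $J$, replica calculations predict regimes in which message passing is suboptimal \cite{ZBK,Hannak}. These works concern joint sparsity. For linear mixtures of discrete--continuous variables, with a separate matrix for each signal, rate regions in terms of R\'enyi information dimension appear in \cite{Hag,HA}.

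Even for a single signal the answer has been incomplete. Wu and Verd\'u \cite{WV} showed that the threshold for stable recovery with nonlinear encoders is the upper information dimension, and that linear encoders attain it for discrete--continuous mixtures. Following \cite{KP,KMSSZ}, Donoho, Javanmard and Montanari \cite{DJM} analyzed approximate message passing on spatially coupled matrices of unbounded degree. They obtained vanishing error above the upper information dimension, and stability above the upper MMSE dimension \cite{WVmmse}. For a general source these two dimensions differ, and the stable threshold was only known to lie between them.

This paper answers both questions for every $J$ and every row distribution with a finite second moment. First, we give a single-letter formula $\delta^*(P)$ for the minimum rate, with a converse that covers all sensing matrices. Next, we show that relaxed BP attains every rate $\delta^*(P)+\alpha$. The matrix has $O(J^3/\alpha^5)$ nonzero entries per column, whatever the source and the noise level, and the error bound decreases geometrically to the noise level. We then evaluate the formula. It equals $\epsilon$ in the model of \cite{Kim} for every finite $J$, and it equals one for some scalar sources of information dimension zero. Finally, we obtain the rate region when groups of signals use different matrices.

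Several ingredients come from earlier work. Relaxed BP is due to Guo and Wang \cite{GW}; see also \cite{Rangan}, and \cite{Kim} for its vector form. Unequal powers help iterative multiuser decoding \cite{CMT}, and exponentially decaying powers bring sparse superposition codes to capacity \cite{JB,RGV}. Our column gains adapt that idea. Converting an integral of the MMSE into a dimension is also the mechanism of \cite{DJM}. Conditional entropies of subspaces govern common linear codes over finite fields \cite{Lalitha}, and the worst range of scales is what defines the Assouad dimension of a set \cite{Fraser}. The main new steps are a trace inequality that controls the matrix state evolution with scalar gains, and a Gaussian approximation that remains valid for all iterations at a fixed degree.

\section{Signal and Measurement Model}

{\bf Signal model}: The columns of $\Xb\in\R^{N\times J}$ are the $J$ signals, or snapshots. We write $\xb^n\in\R^J$ for the $n$th row, regarded as a column vector, and we do the same for other matrices.
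\begin{itemize}
\item[(S1)] The rows $\xb^1,\dots,\xb^N$ are independent copies of a vector $\xb$ with law $P$.
\item[(S2)] $E\|\xb\|^2<\infty$.
\end{itemize}
In the joint sparse model of \cite{Kim}, $\xb$ is zero with probability $1-\epsilon$ and is $\mathcal N(0,\vLambda)$ otherwise.

{\bf Measurement model}: We observe $\Yb=\vPhi\Xb+\Zb$ under the following conditions.
\begin{itemize}
\item[(M1)] $\vPhi\in\R^{M\times N}$ satisfies $\|\vPhi\|_F^2\le N$. It may be random.
\item[(M2)] $\Zb$ has iid $\mathcal N(0,\sigma^2)$ entries, and $\vPhi,\Xb,\Zb$ are independent.
\end{itemize}
The decoder knows $\vPhi$, $P$ and $\sigma$. Following the noise sensitivity criterion of \cite{WV}, we call a rate $\delta$ \emph{stably achievable} if there is a constant $C$ with the following property. For every $\sigma>0$ there are matrices and decoders such that
\begin{equation}\label{stable}
\limsup_{N\to\infty}\frac MN\le\delta,\qquad
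\limsup_{N\to\infty}\frac1N E\|\hat\Xb-\Xb\|_F^2\le C\sigma^2 .
\end{equation}
This definition lets the matrices depend on $\sigma$. The ones we construct do not.

Logarithms are natural, $\preceq$ is the positive semidefinite order, and $\|\cdot\|$ is the Euclidean or operator norm.

\section{The Minimum Sampling Rate}

For a $J\times J$ matrix $\Sm\succeq0$, let $\ub=\Sm^{1/2}\xb+\wb$ with independent $\wb\sim\mathcal N(0,\Ib)$, and put
\[
\cI(\Sm)=I(\xb;\ub),\qquad \cE(\Sm)=E\,{\rm Cov}(\xb\mid\ub).
\]
We use the following standard facts \cite{GSV,PV,RPD}. Two observations with parameters $\Sm,\Sm'$ and independent noises are equivalent to one with parameter $\Sm+\Sm'$. Hence $\cI$ is nondecreasing and $\cE$ is nonincreasing for $\preceq$. Moreover, for $\Sm\succ0$,
\begin{equation}\label{facts}
\cE(\Sm)\preceq{\rm Cov}(\xb),\qquad \cE(\Sm)\preceq\Sm^{-1},\qquad \nabla\cI(\Sm)=\tfrac12\cE(\Sm).
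\end{equation}

Let $V\subseteq\R^J$ be a subspace with orthogonal projector $\vPi$, and let $\vPi^\perp=\Ib-\vPi$. For $a\in\R$ and $h\ge0$, define
\begin{align}
G_V(a,h)&=2\,\cI(e^{a+h}\Ib)-2\,\cI(e^a\vPi+e^{a+h}\vPi^\perp)\notag\\
&=\int_a^{a+h}e^t\tr\big[\vPi\,\cE(e^t\vPi+e^{a+h}\vPi^\perp)\big]\,dt.\label{G}
\end{align}
This is twice the information gained by raising the precision of $\vPi\xb$ from $e^a$ to $e^{a+h}$, when $\vPi^\perp\xb$ is already known at the higher precision. Set
\begin{equation}\label{rate}
\cD(V)=\lim_{h\to\infty}\ \sup_{a\in\R}\frac{G_V(a,h)}{h},\qquad
\delta^*(P)=\max_{V\ne\{0\}}\frac{\cD(V)}{\dim V}.
\end{equation}
Keeping $a$ fixed would give a conditional dimension of R\'enyi type. The supremum selects the worst range of scales instead.

\begin{lemma}\label{lem:uniform}
The limit in \eqref{rate} exists, the maximum is attained, and $0\le\delta^*(P)\le1$. For every $\gamma>\delta^*(P)$ there is $c_0>0$ such that
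\begin{equation}\label{uniform}
G_V(a,h)\le\gamma h\dim V+c_0\qquad\text{for all }V,a,h .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $J\ge1$, and assume (S1)--(S2).
\begin{itemize}
\item[(a)] No rate $\delta<\delta^*(P)$ is stably achievable.
\item[(b)] Every rate $\delta>\delta^*(P)$ is stably achievable by relaxed BP on matrices with bounded row and column degrees. The degrees depend only on $J$, $\delta$ and $\delta-\delta^*(P)$.
\end{itemize}
\end{theorem}
\begin{proof}
For (a), see Appendix B. Part (b) follows from Theorem~\ref{thm:bp} below.
\end{proof}

\section{Relaxed BP with Column Gains}

\subsection{Derivation}

Fix a rate $\delta$ and a gap $\alpha$ with $0<\alpha\le\delta\le2$. Fix a gain range $k>0$ and an integer $d$, where
\begin{equation}\label{params}
\kappa=\frac{\alpha}{10},\qquad \rho=\delta-\kappa,\qquad d\ge\frac{12J^3}{\kappa^5},\qquad \ell=\Big\lceil\frac d\delta\Big\rceil .
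\end{equation}
Then $\kappa\le1/5$, $9\kappa\le\rho\le2$, and $(\ell-1)/(d-1)\le1/\rho$. For $N$ divisible by $\ell$, draw the following independently.
\begin{itemize}
\item[(M3)] Take $d$ independent uniform partitions of the $N$ variable nodes into sets of size $\ell$. Each set is a factor node joined to its members. This is Gallager's ensemble \cite{Gallager}.
\item[(M4)] Give each edge a uniform sign $\xi_{mn}$. Give each variable node a gain $g_n>0$ with $\log g_n^2$ uniform on $[-k,0]$. Put $\Phi_{mn}=\xi_{mn}g_n/\sqrt d$ on the edges and $\Phi_{mn}=0$ elsewhere.
\end{itemize}
Thus $M/N=d/\ell\le\delta$, and (M1) holds. We write $\partial n$ and $\partial m$ for sets of neighbors.

The messages estimate the scaled rows $g_n\xb^n$. For $\vSigma\succ0$, let $\eta(\vtheta;g,\vSigma)$ be the posterior mean of $g\xb$ given $g$ and $g\xb+\vSigma^{1/2}\wb=\vtheta$. Its error covariance, averaged over the gain, is
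\begin{equation}\label{Mdef}
\cM(\vSigma)=\frac1k\int_{-k}^0e^t\,\cE(e^t\vSigma^{-1})\,dt .
\end{equation}
The map $\cM$ is nondecreasing. By \eqref{facts}, $\cM(\vSigma)\preceq\vSigma$ and $\cM(\vSigma)\preceq{\rm Cov}(\xb)$. We define the \emph{state evolution} by
\begin{align}
\vSigma(0)&=\frac{2J}{\kappa}\big(1+\ell E\|\xb\|^2+dJ\sigma^2\big)\Ib,\notag\\
\vSigma(i+1)&=2\sigma^2\Ib+\frac1\rho\big[\cM(\vSigma(i))+\kappa\vSigma(i)\big]+\kappa\vSigma(i).\label{SE}
\end{align}
The terms in $\kappa$ pay for the finite degree.

To control the tails of the messages, we use the clipped denoiser
\[
\bar\eta(\vtheta;g,\vSigma)=\vtheta+\vSigma^{1/2}\,{\rm clip}\big(\vSigma^{-1/2}[\eta(\vtheta;g,\vSigma)-\vtheta]\big),
\]
where ${\rm clip}$ is the projection onto the centered ball of radius $R=J/\sqrt\kappa$. Initialize $\vmu_m^n(0)$ as the coordinatewise median of $\sqrt d\,\xi_{ln}\yb^l$ over the first three nodes $l\in\partial n\setminus\{m\}$. The update rule is
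\begin{align}
\rb_n^m(i)&=\yb^m-\frac1{\sqrt d}\sum_{q\in\partial m\setminus\{n\}}\xi_{mq}\,\vmu_m^q(i),\label{bp1}\\
\vtheta_m^n(i+1)&=\frac{\sqrt d}{d-1}\sum_{l\in\partial n\setminus\{m\}}\xi_{ln}\,\rb_n^l(i)+\wb_m^n(i+1),\label{bp2}\\
\vmu_m^n(i+1)&=\bar\eta\big(\vtheta_m^n(i+1);g_n,\vSigma(i+1)\big).\label{bp3}
\end{align}
Here the $\wb_m^n(i+1)$ are independent centered Gaussian vectors, generated by the decoder, with covariance
\begin{equation}\label{dither}
\Kb(i+1)=\vSigma(i+1)-\frac{\ell-1}{d-1}\vGamma(i)-\frac{d\sigma^2}{d-1}\Ib .
\end{equation}
The matrix $\vGamma(i)=E[\eb(i)\eb(i)^T]$ is the second moment of the error $\eb(i)=\vmu_m^n(i)-g_n\xb^n$ when the same rule runs on the infinite $(d,\ell)$-regular tree. By symmetry it does not depend on the edge. The $J\times J$ matrices $\vSigma(i)$ and $\Kb(i)$ are therefore fixed before any data are seen. One iteration takes $dN$ evaluations of the denoiser and $O(N)$ other operations.

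\subsection{Density Evolution at a Fixed Degree}

The analyses in \cite{GW,Rangan,Kim} let $d\to\infty$ with the iteration number fixed. The next theorem holds for all iterations with a single value of $d$.

\begin{theorem}\label{thm:de}
For every $P$ satisfying (S2), every $k>0$, every $\sigma\ge0$ and every $i\ge0$,
\[
\kappa\vSigma(i)\preceq\vSigma(i+1)\preceq\vSigma(i),\qquad
\vGamma(i)\preceq\cM(\vSigma(i))+\kappa\vSigma(i).
\]
Moreover, $\Kb(i+1)\succeq\kappa\vSigma(i+1)$, so the algorithm is well defined.
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

\subsection{Convergence}

For $J=1$, equations \eqref{G} and \eqref{Mdef} give $\cM(c)/c=G_\R(-\log c-k,k)/k$. Lemma~\ref{lem:uniform} bounds this by $\gamma+c_0/k$ at every noise level $c$, so the recursion contracts when $k$ is large.

For $J>1$ there is an obstacle. A column gain scales all snapshots equally, so \eqref{Mdef} averages along only one ray in the cone of covariances, and the recursion could stall in the other directions. The next lemma rules this out.

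\begin{lemma}\label{lem:trace}
Suppose $\delta^*(P)\le\delta-\alpha$. There are constants $b$ and $k_0$, depending only on $P,\delta,\alpha$, with the following property. For every $k\ge k_0$, every $\vSigma\succ0$ has a nonzero spectral projector $\vPi$ such that
\[
\vSigma\succeq e^{-b}\|\vSigma\|\,\vPi,\qquad
\tr\big[\vPi\vSigma^{-1}\cM(\vSigma)\big]\le(\delta-\alpha+3\kappa)\tr\vPi .
\]
\end{lemma}
\begin{proof}
See Appendix D.
\end{proof}

Let $\mathcal G_n^i$ be the subgraph formed by the factor nodes within $2i+1$ hops of $n$, together with all their edges and neighbors. If $\mathcal G_n^i$ is a tree, we output $\hat\xb^n(i)=\vmu_m^n(i)/g_n$ for the first $m\in\partial n$. Otherwise we output zero.

\begin{theorem}\label{thm:bp}
Suppose $\delta^*(P)\le\delta-\alpha$ and $k\ge k_0$. There are constants $C$ and $\lambda<1$, independent of $N$, $i$ and $\sigma\ge0$, such that under (M3)--(M4)
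\begin{equation}\label{bound}
\frac1N E\|\hat\Xb(i)-\Xb\|_F^2\le C\Big(\sigma^2+\lambda^i+\frac{(d\ell)^{2i}}N\Big).
\end{equation}
In particular, $i=\lfloor\log N/(4\log(d\ell))\rfloor$ iterations give error $O(\sigma^2+N^{-c})$ for some $c>0$.
\end{theorem}
\begin{proof}
See Appendix E.
\end{proof}

To deduce Theorem~\ref{thm:main}(b), we may assume $\delta\le2$ and take $\alpha=\delta-\delta^*(P)$. If $\ell$ does not divide $N$, we measure the fewer than $\ell$ remaining rows directly.

For $\sigma>0$, the bound \eqref{bound} also holds for exact sum-product BP, with the same convention at nodes that see a cycle. Indeed, when $\mathcal G_n^i$ is a tree, $i+1$ rounds compute the conditional mean of $\xb^n$ given $\vPhi$ and the measurements in $\mathcal G_n^i$. No estimate based on those data has smaller error.

\section{Case Studies}

\subsection{Jointly Sparse Uncorrelated Snapshots}

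Take the model of \cite{Kim} with $\vLambda=\Ib$. Rotation invariance gives $\vSigma(i)=c(i)\Ib$. Conditioning on the support indicator shows that
\[
0\le\cI(s\Ib)-\frac{\epsilon J}2\log(1+s)\le H(\epsilon),
\]
where $H(\epsilon)$ is the binary entropy. By \eqref{G} and \eqref{Mdef}, $\cM(c\Ib)\preceq[\epsilon+2H(\epsilon)/(Jk)]\,c\,\Ib$. Suppose that
\begin{equation}\label{tradeoff}
\delta-\alpha\ge\epsilon+\frac{2H(\epsilon)}{Jk}.
\end{equation}
Then \eqref{SE} gives $c(i+1)\le2\sigma^2+(1-3\kappa)c(i)$, and \eqref{bound} follows from the last two paragraphs of Appendix E.

The excess rate in \eqref{tradeoff} depends on the snapshots and the gains only through the product $Jk$. The analysis of \cite{Kim} removes the excess by letting $J\to\infty$. A wide gain range removes it for any $J$. For example, take $\epsilon=0.1$ and $J=3$, as in the experiments of \cite{Kim}. Column powers spread over $40$\,dB then allow $\delta=0.124$ at a sufficiently large fixed degree.

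\subsection{Piecewise Smooth Sources}

We say that $P$ \emph{has tangent spaces} if, for $P$-almost every $\xb$, there are a subspace $T_\xb$ and a number $\vartheta_\xb\in(0,\infty)$ such that
\begin{equation}\label{tangent}
\lim_{r\to0}r^{-\dim T_\xb}\int\varphi\Big(\frac{\xb'-\xb}r\Big)P(d\xb')=\vartheta_\xb\int_{T_\xb}\varphi
\end{equation}
for all continuous $\varphi$ of compact support. When $T_\xb=\{0\}$, the last integral means $\varphi(0)$. By differentiation of Radon measures \cite[Ch.~2]{Mattila}, this class contains every countable mixture of laws with densities on affine subspaces or $C^1$ submanifolds, of any dimensions.

\begin{theorem}\label{thm:smooth}
If $P$ has tangent spaces, then $\cD(V)=E\dim(T_\xb\cap V)$. Hence
\[
\delta^*(P)=\max_{V\neq\{0\}}\frac{E\dim(T_\xb\cap V)}{\dim V}.
\]
\end{theorem}
\begin{proof}
See Appendix F.
\end{proof}

In the model of \cite{Kim}, $T_\xb$ is the range of $\vLambda$ with probability $\epsilon$ and is $\{0\}$ otherwise. So $\delta^*(P)=\epsilon$ for every $J$ and every $\vLambda\ne0$.

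Proper subspaces matter in general. Consider the common component model of \cite{DCS} with $J=2$. Here $\xb=(s_0+s_1,s_0+s_2)$, with independent Bernoulli--Gaussian $s_0,s_1,s_2$ and identically distributed $s_1,s_2$. Let $p_0$ be the probability that only $s_0$ is nonzero, $p_1$ that only $s_1$ is nonzero, and $p_2$ that at least two are nonzero. Then
\begin{equation}\label{jsm}
\delta^*(P)=p_2+\max\{p_0,\ p_1+p_0/2\}.
\end{equation}
The first option comes from the line spanned by $(1,1)$, and the second from the whole plane.

\subsection{A Single Snapshot}

For $J=1$, the quantity $\delta^*(P)$ is the largest asymptotic average of $e^t\cE(e^t)$ over long intervals of $t$. The upper information dimension is the upper limit of its averages over $[0,h]$, and the upper MMSE dimension is its upper limit \cite{WVmmse}. So $\delta^*(P)$ lies between the two. For any integer base $q\ge2$, Appendix F shows that
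\begin{equation}\label{entropy}
\delta^*(P)=\lim_{h\to\infty}\ \sup_{m\in\mathbb Z}\frac{H(\lfloor q^{m+h}x\rfloor)-H(\lfloor q^mx\rfloor)}{h\log q},
\end{equation}
where $H$ is Shannon entropy.

For the Cantor distribution, $H(\lfloor3^mx\rfloor)=m\log2$ for $m\ge0$, so $\delta^*(P)=\log2/\log3$. The function $e^t\cE(e^t)$ oscillates around this value \cite{WVmmse}. BP is therefore stable at rates below those covered by the stability theorem of \cite{DJM}.

Now let $x=\sum_{j\in A}b_j2^{-j}$, with independent fair bits $b_j$ and $A=\bigcup_{n\ge1}\{2^n,\dots,2^n+n\}$. Then $H(\lfloor2^mx\rfloor)=|A\cap[1,m]|\log2$. The information dimension is zero, but \eqref{entropy} gives $\delta^*(P)=1$. Nonlinear encoders are stable for this source at every positive rate \cite{WV}, whereas linear encoders are stable at no rate below one. The equality of the linear and nonlinear thresholds thus fails beyond the sources for which \cite{WV} proves it.

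\section{Distributed Sensing}

Split the snapshots into $L$ groups, with coordinate projectors $\Qb_1,\dots,\Qb_L$. Group $p$ is measured through its own matrix, which satisfies (M1) and has rate $\delta_p$. The matrices may be chosen jointly, and one decoder receives all measurements. Stable achievability of $(\delta_1,\dots,\delta_L)$ is defined as in \eqref{stable}. Call a subspace \emph{compatible} if its projector commutes with every $\Qb_p$.

\begin{theorem}\label{thm:dcs}
Assume (S1)--(S2). A vector $(\delta_1,\dots,\delta_L)\in[0,1]^L$ lies in the closure of the stably achievable set if and only if
\begin{equation}\label{region}
\cD(V)\le\sum_{p=1}^L\delta_p\dim(\Qb_pV)\qquad\text{for every compatible }V.
\end{equation}
If \eqref{region} holds and $0<\alpha\le1$, relaxed BP attains $(\delta_1+\alpha,\dots,\delta_L+\alpha)$, with the column degree $d$ of \eqref{params} in each matrix.
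\end{theorem}
\begin{proof}
See Appendix G.
\end{proof}

For $L=J$ only coordinate subspaces are compatible, and \eqref{region} is a Slepian--Wolf region for stable linear compression. Comparing it with \eqref{rate} gives the exact cost of sharing one matrix. In example \eqref{jsm}, two separate matrices of equal rate need $p_2+p_1+p_0/2$ each. Sharing therefore costs measurements precisely when $p_0>2p_1$.

\section{Conclusion}

We determined the minimum sampling rate for stable recovery of an arbitrary memoryless signal ensemble of finite variance, both for a common sensing matrix and for separate ones. Random column gains let relaxed BP approach this rate on a graph of fixed degree, with any number of snapshots. The results concern the rate, and we have not optimized the noise sensitivity. Our bound on it grows exponentially with the gain range $k$, which depends on the source and increases as the gap closes. The decoder uses the source law, and at finite $N$ its guarantee has a floor of order $N^{-c}$.

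\section*{Appendix A}

{\em Proof of Lemma~\ref{lem:uniform}}: By \eqref{facts}, the integrand in \eqref{G} lies between $0$ and $\min\{\dim V,\ e^tE\|\xb\|^2\}$. It can only increase when the precision on $V^\perp$ is lowered. Splitting the integral therefore gives
\begin{equation}\label{subadd}
G_V(a,h+h')\le G_V(a,h)+G_V(a+h,h').
\end{equation}
Hence $f_V(h)=\sup_aG_V(a,h)$ is subadditive, and $0\le f_V(h)\le h\dim V$. By Fekete's lemma, $f_V(h)/h$ converges to $\inf_{h>0}f_V(h)/h\in[0,\dim V]$.

For fixed $h$, the function $f_V(h)$ is continuous in $V$ on each Grassmannian. To see this, fix $s>0$. If $V'$ is close enough to $V$, its matrix $\vPi+e^h\vPi^\perp$ lies between $e^{-s}$ and $e^s$ times that of $V$. Also \eqref{facts} gives $2|\cI(e^{\pm s}\Sm)-\cI(\Sm)|\le sJ$. By monotonicity of $\cI$, $|G_{V'}(a,h)-G_V(a,h)|\le sJ$ for all $a$.

Thus $\cD$ is an infimum of continuous functions, so it is upper semicontinuous. The Grassmannians are compact, and the maximum in \eqref{rate} is attained.

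Let $\gamma>\delta^*(P)$. For each $V\ne\{0\}$ choose $h_V$ with $f_V(h_V)<\gamma h_V\dim V$. The same inequality holds on a neighborhood of $V$, and finitely many such neighborhoods cover the Grassmannians. Cut an arbitrary $h$ into pieces of length $h_V$ and a remainder. Then \eqref{subadd} gives \eqref{uniform}, with $c_0$ equal to $J$ times the largest of these finitely many $h_V$. \hfill$\square$

\section*{Appendix B}

{\em Proof of Theorem~\ref{thm:main}(a)}: Suppose \eqref{stable} holds. Fix $a$, $h$ and a subspace $V$ of dimension $j$. Use the matrices provided for $\sigma^2=e^{-(a+h)}$. We may take $\hat\Xb=E[\Xb\mid\Yb,\vPhi]$.

Put $\Sm=e^a\vPi+e^{a+h}\vPi^\perp$ and $\Bb=(e^{a+h}-e^a)^{1/2}\vPi$. Let $\Ub$ and $\Ub'$ have rows $\Sm^{1/2}\xb^n$ and $\Bb\xb^n$, each with independent standard Gaussian noise added. Since $\Sm+\Bb^2=e^{a+h}\Ib$, the chain rule gives
\begin{equation}\label{chain}
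\frac N2G_V(a,h)=I(\Xb;\Ub'\mid\Ub,\vPhi)\le I(\Xb;\Yb\mid\Ub,\vPhi)+I(\Xb;\Ub'\mid\Ub,\Yb,\vPhi).
\end{equation}

For the first term, let $r_m=\sum_n\Phi_{mn}^2$. The errors $\xb^n-E[\xb^n\mid\ub^n]$ are independent and centered. So, given $\vPhi$, the vector $\yb^m-E[\yb^m\mid\Ub,\vPhi]$ has covariance $\sigma^2\Ib+r_m\cE(\Sm)\preceq\sigma^2\Ib+r_m\Sm^{-1}$. Subadditivity of entropy and the Gaussian maximum entropy bound give
\[
2I(\Xb;\Yb\mid\Ub,\vPhi)\le E\sum_{m=1}^M\big[j\log(1+r_me^h)+(J-j)\log(1+r_m)\big]\le Mjh+JN .
\]
The last step uses $\log(1+re^h)\le h+r$ and $\sum_mr_m\le N$.

For the second term, subtract $\Bb\hat\xb^n$ from the $n$th row of $\Ub'$. Since $\|\Bb\|^2\le\sigma^{-2}$, the same entropy bound gives
\[
2I(\Xb;\Ub'\mid\Ub,\Yb,\vPhi)\le NJ\log\Big(1+\frac{E\|\hat\Xb-\Xb\|_F^2}{NJ\sigma^2}\Big).
\]
Insert both bounds in \eqref{chain} and let $N\to\infty$. We obtain
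\[
G_V(a,h)\le\delta jh+J+J\log(1+C/J).
\]
The constant $C$ is the same for all $a$ and $h$. Hence $\cD(V)\le\delta j$ for every $V$, that is, $\delta\ge\delta^*(P)$. \hfill$\square$

\section*{Appendix C}

We need a form of Lindeberg's replacement argument.

\begin{lemma}\label{lem:clt}
Let $\vzeta=\wb_0+\sum_p\vomega_p$ be a finite sum of independent symmetric vectors in $\R^J$, with ${\rm Cov}(\vzeta)=\Ib$. Suppose $\wb_0$ is Gaussian with covariance $\Kb\succeq\kappa\Ib$, and put $\beta=\sum_pE\|\vomega_p\|^4$. Then $E\|\vzeta\|^4\le3J^2+\beta$, and the total variation distance from $\vzeta$ to $\mathcal N(0,\Ib)$ is at most $\beta/\kappa^2$.
\end{lemma}
\begin{proof}
A centered Gaussian vector $\wb$ satisfies $E\|\wb\|^4\le3(E\|\wb\|^2)^2$. Expand $E\|\vzeta\|^4$. Terms in which some summand appears an odd number of times vanish. Each ordered pair of distinct summands contributes at most three times the product of their second moments. Hence $E\|\vzeta\|^4\le3(E\|\vzeta\|^2)^2+\beta=3J^2+\beta$.

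For a Borel set $A$, let $\varphi(\zb)=\Pr(\zb+\wb_0\in A)$. Differentiate the Gaussian density four times in a direction $\vb$. The fourth Hermite polynomial has second moment $24$, so
\[
|\partial_\vb^4\varphi|\le\sqrt{24}\,\|\Kb^{-1/2}\vb\|^4\le\sqrt{24}\,\|\vb\|^4/\kappa^2 .
\]
Replace the $\vomega_p$ one at a time by independent centered Gaussian vectors with the same covariances. Moments up to order three agree, and the Gaussian fourth moment is at most $3E\|\vomega_p\|^4$. By Taylor's formula, each replacement changes $E\varphi(\sum_p\vomega_p)$ by at most $(4\sqrt{24}/24)E\|\vomega_p\|^4/\kappa^2\le E\|\vomega_p\|^4/\kappa^2$. Summing over $p$ proves the claim.
\end{proof}

{\em Proof of Theorem~\ref{thm:de}}: The inequality $\vSigma(i+1)\succeq\kappa\vSigma(i)$ is immediate from \eqref{SE}. We have $\kappa/\rho+\kappa<1/2$, $\cM\preceq E\|\xb\|^2\,\Ib$, and $\vSigma(0)\succeq(4\sigma^2+2E\|\xb\|^2/\rho)\Ib$. These give $\vSigma(1)\preceq\vSigma(0)$. The right side of \eqref{SE} is nondecreasing in $\vSigma(i)$, so the whole sequence is nonincreasing.

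We now prove by induction that, on the infinite tree,
\begin{equation}\label{induct}
\vGamma(i)\preceq\cM(\vSigma(i))+\kappa\vSigma(i),\qquad
E\|\vSigma(i)^{-1/2}\eb(i)\|^4\le10J^4/\kappa^2 .
\end{equation}

{\em Initialization.} Write $\sqrt d\,\xi_{ln}\yb^l=g_n\xb^n+\vomega_l$. The three vectors $\vomega_l$ are independent, and $E\|\vomega_l\|^2\le\ell E\|\xb\|^2+dJ\sigma^2$. The error $\eb(0)$ is their coordinatewise median. Among three real numbers, at least two are as large in absolute value as the median. Therefore
\[
\|\eb(0)\|^4\le J\sum_{j=1}^Je_j(0)^4\le J\sum_{l<l'}\|\vomega_l\|^2\|\vomega_{l'}\|^2 .
\]
Taking expectations and using the definition of $\vSigma(0)$, we get $E\|\vSigma(0)^{-1/2}\eb(0)\|^4\le\kappa^2$. This implies $\vGamma(0)\preceq\kappa\vSigma(0)$, so \eqref{induct} holds for $i=0$.

{\em The effective noise.} Assume \eqref{induct} for $i$. By \eqref{SE}, \eqref{dither} and $(\ell-1)/(d-1)\le1/\rho$,
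\[
\Kb(i+1)\succeq\kappa\vSigma(i)\succeq\kappa\vSigma(i+1).
\]
Write $\vSigma=\vSigma(i+1)$ and $\eb_l^q=\vmu_l^q(i)-g_q\xb^q$. Equations \eqref{bp1} and \eqref{bp2} give
\begin{equation}\label{noise}
\vtheta_m^n(i+1)-g_n\xb^n=-\frac1{d-1}\sum_{l\in\partial n\setminus\{m\}}\ \sum_{q\in\partial l\setminus\{n\}}\xi_{ln}\xi_{lq}\eb_l^q
+\frac{\sqrt d}{d-1}\sum_{l\in\partial n\setminus\{m\}}\xi_{ln}\zb^l+\wb_m^n(i+1).
\end{equation}
The errors $\eb_l^q$ are determined by disjoint branches of the tree. They are independent copies of $\eb(i)$, and they are independent of $(\xb^n,g_n)$ and of the signs and noises displayed in \eqref{noise}. So the right side is a sum of independent symmetric vectors, and it is independent of $(\xb^n,g_n)$. By \eqref{dither}, its covariance is exactly $\vSigma$.

Let $\vzeta$ be $\vSigma^{-1/2}$ times \eqref{noise}. Apply Lemma~\ref{lem:clt}, with the last two terms forming $\wb_0$. Since $\vSigma\succeq\kappa\vSigma(i)$ and $\rho\ge9\kappa$,
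\[
\beta\le\frac{(d-1)(\ell-1)}{(d-1)^4}\cdot\frac{10J^4}{\kappa^4}\le\frac{10J^4}{9\kappa^5(d-1)^2}.
\]
By \eqref{params}, $d-1\ge11J^3/\kappa^5$. Let $\tau$ be the total variation distance from $\vzeta$ to a standard Gaussian vector $\vzeta'$. It follows that
\begin{equation}\label{tv}
E\|\vzeta\|^4\le3J^2+1,\qquad R^2\tau\le\kappa^2/100 .
\end{equation}

{\em The new error.} Drop the index $n$. By \eqref{bp3},
\[
\vSigma^{-1/2}\eb(i+1)=\vzeta+\cb,
\]
where $\cb$ is the clipped correction. It is a fixed function of $g$ and $g\xb+\vSigma^{1/2}\vzeta$, and $\|\cb\|\le R$. Hence
\[
E\|\vzeta+\cb\|^4\le8(3J^2+1+R^4)\le10J^4/\kappa^2,
\]
where we used $\kappa\le1/5$. This is the second part of \eqref{induct}.

For the first part, couple $\vzeta$ and $\vzeta'$, independently of $(\xb,g)$, so that they differ with probability $\tau$. Let $\cb'$ be the correction computed with $\vzeta'$ in place of $\vzeta$. For a unit vector $\vb$ we have $E(\vb^T\vzeta)^2=E(\vb^T\vzeta')^2=1$. Expand the squares and apply the Cauchy--Schwarz inequality on the event $\vzeta\ne\vzeta'$. With \eqref{tv}, this gives
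\begin{equation}\label{compare}
\big|E[\vb^T(\vzeta+\cb)]^2-E[\vb^T(\vzeta'+\cb')]^2\big|\le4R\sqrt\tau+R^2\tau\le\kappa/2 .
\end{equation}

In the Gaussian experiment, $\cb'={\rm clip}(\cb_0)$ with $\cb_0=-E[\vzeta'\mid g,\ g\xb+\vSigma^{1/2}\vzeta']$. The vector $\vzeta'+\cb_0$ is the normalized error of the posterior mean. Its second moment is $\vSigma^{-1/2}\cM(\vSigma)\vSigma^{-1/2}$, and it is orthogonal to $\cb'-\cb_0$, which is a function of the observation. The inequality $(s-R)_+\le s^2/(4R)$ and Jensen's inequality give
\[
E\|\cb'-\cb_0\|^2\le\frac{E\|\cb_0\|^4}{16R^2}\le\frac{E\|\vzeta'\|^4}{16R^2}\le\frac{3\kappa}{16}.
\]
Together with \eqref{compare}, this proves $\vGamma(i+1)\preceq\cM(\vSigma)+\kappa\vSigma$ and completes the induction. \hfill$\square$

\section*{Appendix D}

{\em Proof of Lemma~\ref{lem:trace}}: Take $c_0$ from Lemma~\ref{lem:uniform} with $\gamma=\delta-\alpha+\kappa$, and put
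\[
b=c_0(1+1/\kappa)^{J-1},\qquad k_0=b/\kappa^2 .
\]
Let $\Sm=\vSigma^{-1}$ have eigenvalues $e^{a_1}\le\dots\le e^{a_J}$, and set $a_{J+1}=\infty$. Let $j$ be the smallest index with
\[
a_{j+1}-a_j\ge(a_j-a_1+c_0)/\kappa .
\]
Write $w=a_j-a_1$ and $h=(w+c_0)/\kappa$. The condition fails at each earlier index $j'$, so $a_{j'+1}-a_1+c_0\le(1+1/\kappa)(a_{j'}-a_1+c_0)$. It follows that $w+c_0\le b$ and $h\le\kappa k$.

Let $V$ be spanned by the first $j$ eigenvectors of $\Sm$. Since $a_{j+1}>a_j$, its projector $\vPi$ is a spectral projector of $\vSigma$. Since $w\le b$, we have $\vSigma\succeq e^{-b}\|\vSigma\|\vPi$. By \eqref{Mdef},
\[
\tr[\vPi\Sm\cM(\vSigma)]=\frac1k\int_{-k}^0\psi(t)\,dt,\qquad \psi(t)=\tr[e^t\Sm\vPi\,\cE(e^t\Sm)]\in[0,j].
\]

Consider any interval $[t_0,t_0+h]$. Put $s=e^{t_0+a_j+h}$ and $\Sm_t=e^t\Sm\vPi+s\vPi^\perp$. Because $a_{j+1}\ge a_j+h$, we have $e^t\Sm\succeq\Sm_t$ for $t\ge t_0$. Monotonicity of $\cE$ and \eqref{facts} give
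\[
\psi(t)\le\tr[e^t\Sm\vPi\,\cE(\Sm_t)]=2\frac{d}{dt}\cI(\Sm_t).
\]
At the endpoints, $\Sm_{t_0+h}\preceq s\Ib$ and $\Sm_{t_0}\succeq e^{t_0+a_1}\vPi+s\vPi^\perp$. Using monotonicity of $\cI$, then \eqref{subadd} and \eqref{uniform}, we obtain
\begin{equation}\label{window}
\int_{t_0}^{t_0+h}\psi(t)\,dt\le G_V(t_0+a_1,h+w)\le\gamma jh+c_0+jw\le(\gamma+\kappa)jh .
\end{equation}

Cut $[-k,0]$ into intervals of length $h$ and one shorter remainder. The remainder contributes at most $jh\le\kappa jk$. The average of $\psi$ is therefore at most $(\gamma+2\kappa)j=(\delta-\alpha+3\kappa)j$. \hfill$\square$

\section*{Appendix E}

{\em Proof of Theorem~\ref{thm:bp}}: Write $\vSigma=\vSigma(i)$ and $\Hb=\vSigma^{-1/2}\vSigma(i+1)\vSigma^{-1/2}$. Theorem~\ref{thm:de} gives $\Hb\preceq\Ib$. Suppose that
\begin{equation}\label{large}
\|\vSigma\|\ge4e^b\sigma^2/\kappa .
\end{equation}
Take $\vPi$ from Lemma~\ref{lem:trace}, and let $j=\tr\vPi$. Since $\rho=\delta-\alpha+9\kappa\le2$, equation \eqref{SE} gives
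\[
\tr(\vPi\Hb)\le j\Big[\frac{2\sigma^2e^b}{\|\vSigma\|}+\frac{\rho-5\kappa}{\rho}+\kappa\Big]\le j(1-\kappa).
\]
Thus $\tr[\vPi(\Ib-\Hb)]\ge\kappa$. Because $\Ib-\Hb\succeq0$,
\[
\tr\vSigma(i)-\tr\vSigma(i+1)=\tr[\vSigma(\Ib-\Hb)]\ge e^{-b}\|\vSigma\|\tr[\vPi(\Ib-\Hb)]\ge\frac{\kappa e^{-b}}J\tr\vSigma(i).
\]
The sequence $\vSigma(i)$ is nonincreasing, so once \eqref{large} fails it fails at all later steps. With $\lambda=1-\kappa e^{-b}/J$, we conclude that
\begin{equation}\label{decay}
\tr\vSigma(i)\le\frac{4Je^b}\kappa\sigma^2+\lambda^i\tr\vSigma(0).
\end{equation}

Now condition on the graph. If $\mathcal G_n^i$ is a tree, the error $\vmu_m^n(i)-g_n\xb^n$ has the same law as on the infinite tree. Since $g_n^2\ge e^{-k}$, Theorem~\ref{thm:de} gives
\[
E\|\hat\xb^n(i)-\xb^n\|^2\le e^k\tr\vGamma(i)\le2e^k\tr\vSigma(i).
\]
If $\mathcal G_n^i$ is not a tree, the error is $E\|\xb\|^2$.

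It remains to bound the probability of the second case. Explore $\mathcal G_n^i$ from $n$, revealing the members of each factor node one at a time, and stop when a variable node is met twice. If this never happens, $\mathcal G_n^i$ is a tree. At most $B=(d\ell)^{i+1}$ variable nodes are revealed. Each is uniform among the at least $N-B$ nodes not yet placed in the relevant partition. For $B\le N/2$, a repetition therefore has probability at most $B^2/(N-B)\le2B^2/N$. For $B>N/2$ the bound $2B^2/N$ is trivial. Combining the two cases with \eqref{decay} and $\tr\vSigma(0)=O(1+\sigma^2)$ proves \eqref{bound}. \hfill$\square$

\section*{Appendix F}

{\em Proof of Theorem~\ref{thm:smooth}}: For a positive definite $\Ab$ and a subspace $T$, let $\det_T\Ab$ be the determinant of the quadratic form $\Ab$ restricted to $T$. It is $1$ when $T=\{0\}$. We first show that, for fixed $h$,
\begin{equation}\label{limitG}
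\lim_{a\to\infty}G_V(a,h)=\bar G(h):=-E\log{\det}_{T_\xb}(e^{-h}\vPi+\vPi^\perp).
\end{equation}

Put $r=e^{-a/2}$, $\Ab=(\vPi+e^h\vPi^\perp)^{1/2}$ and $\Bb=(e^h-1)^{1/2}\vPi$. Let $\ub=\Ab\xb/r+\wb$ and $\ub'=\Bb\xb/r+\wb'$, with independent standard Gaussian $\wb,\wb'$. Then
\[
G_V(a,h)=2E\iota_r,\qquad \iota_r=\log\frac{p(\ub'\mid\xb)}{p(\ub'\mid\ub)}.
\]
For an injective matrix $\Cb$, define
\[
F_r(\Cb,\vb)=\int\exp\big(-\tfrac12\|\vb-\Cb(\xb'-\xb)/r\|^2\big)P(d\xb').
\]
Let $\Cb_1$ be $\Ab$ stacked on $\Bb$, so that $\Cb_1^T\Cb_1=e^h\Ib$. Then
\[
\iota_r=-\tfrac12\|\wb'\|^2-\log F_r(\Cb_1,(\wb,\wb'))+\log F_r(\Ab,\wb).
\]

Write $T=T_\xb$ and $\nu=\dim T$. By \eqref{tangent}, the ball of radius $s$ about $\xb$ has mass at most $C_\xb s^\nu$ for all $s>0$. So \eqref{tangent} extends to continuous functions with Gaussian decay, and
\[
r^{-\nu}F_r(\Cb,\vb)\to\vartheta_\xb(2\pi)^{\nu/2}\big({\det}_T\,\Cb^T\Cb\big)^{-1/2}\exp\big(-\tfrac12{\rm dist}(\vb,\Cb T)^2\big).
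\]
Hence $2\iota_r$ converges almost surely to
\[
-\log{\det}_T(e^{-h}\vPi+\vPi^\perp)-\|\wb'\|^2+{\rm dist}((\wb,\wb'),\Cb_1T)^2-{\rm dist}(\wb,\Ab T)^2 .
\]
Given $\xb$, the last three terms have total mean $-J+(2J-\nu)-(J-\nu)=0$.

To obtain \eqref{limitG}, we check uniform integrability. The identity $Ee^{-\iota_r}=1$ controls the negative part. For the positive part, let $\tilde p(\cdot\mid\ub)$ be the density of $\mathcal N(\Bb\Ab^{-1}\ub,\Ib)$. Then
\[
\iota_r=\tfrac12\|\wb'-\Bb\Ab^{-1}\wb\|^2-\tfrac12\|\wb'\|^2+\log\frac{\tilde p(\ub'\mid\ub)}{p(\ub'\mid\ub)}.
\]
The first two terms are integrable and do not depend on $r$. The exponential of the last term has mean one. This proves \eqref{limitG}.

The restricted form in \eqref{limitG} has all its eigenvalues in $[e^{-h},1]$. Exactly $\dim(T\cap V)$ of them equal $e^{-h}$, and the others stay bounded away from zero as $h\to\infty$. By dominated convergence, $\bar G(h)/h\to E\dim(T_\xb\cap V)$. Since $\sup_aG_V(a,h)\ge\bar G(h)$, this limit is at most $\cD(V)$.

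For the reverse inequality, fix $h_0$ and choose $a_0$ such that $G_V(a,h_0)\le\bar G(h_0)+1$ for $a\ge a_0$. The part of the integral \eqref{G} with $t<a_0$ is at most $e^{a_0}E\|\xb\|^2$. Cut the rest into pieces of length $h_0$ and use \eqref{subadd}. This gives $\cD(V)\le(\bar G(h_0)+1)/h_0$. Letting $h_0\to\infty$ finishes the proof. \hfill$\square$

{\em Proof of \eqref{entropy}}: Let $u=q^mx+w$ and $v=\lfloor q^mx\rfloor$. Then
\[
\cI(q^{2m})=H(v)-H(v\mid u)+I(x;u\mid v).
\]
Given $v$, the variance of $q^mx$ is at most one, so $0\le I(x;u\mid v)\le1/2$. The integer $v-\lfloor u\rfloor$ has absolute value at most $|w|+1$. Its entropy is therefore bounded by an absolute constant, and so is $H(v\mid u)$. Thus $|\cI(q^{2m})-H(\lfloor q^mx\rfloor)|$ is bounded uniformly in $m$. Rounding $a$ and $h$ to multiples of $2\log q$ changes $G_\R(a,h)$ by a bounded amount, and \eqref{entropy} follows. \hfill$\square$

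\section*{Appendix G}

{\em Proof of Theorem~\ref{thm:dcs}}: Put $\vDelta=\sum_p\delta_p\Qb_p$. For compatible $V$, the right side of \eqref{region} equals $\tr(\vDelta\vPi)$.

{\em Converse.} Follow Appendix B with a compatible $V$. The matrix $\Sm^{-1}/\sigma^2$ is block diagonal. Its $p$th block has the eigenvalue $e^h$ with multiplicity $\dim(\Qb_pV)$, and its other eigenvalues are $1$. If group $p$ has $M_p$ measurements, the bound $Mjh+JN$ becomes $h\sum_pM_p\dim(\Qb_pV)+JN$. The second term of \eqref{chain} is bounded as before. So every stably achievable vector satisfies \eqref{region}, and this condition is closed.

{\em Construction.} Assume \eqref{region}. Take $\kappa$ and $d$ as in \eqref{params}, and put $\rho_p=\delta_p+9\kappa\in[9\kappa,2]$ and $\ell_p=\lceil d/(\delta_p+\alpha)\rceil$. Give each group an independent graph and signs with degrees $(d,\ell_p)$. Use the same gains $g_n$ in all groups. As before, we may assume that every $\ell_p$ divides $N$. The factor graph is the union of the $L$ graphs.

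For each edge $(m,n)$ and each group $p$, fix $d-1$ factor nodes of that group which are adjacent to $n$ and different from $m$. The $p$th block of $\vtheta_m^n$ is computed from these nodes by \eqref{bp1}--\eqref{bp2}, using the $p$th blocks of the incoming messages. The initial median for that block uses three of these nodes. The denoiser \eqref{bp3} acts on the whole vector. On the tree, all message errors again have the same law.

Define $\vSigma(0)$ with $\ell=\max_p\ell_p$, and replace \eqref{SE} and \eqref{dither} by
\begin{align*}
\vSigma(i+1)&=2\sigma^2\Ib+\sum_p\frac1{\rho_p}\Qb_p\big[\cM(\vSigma(i))+\kappa\vSigma(i)\big]\Qb_p+\kappa\vSigma(i),\\
\Kb(i+1)&=\vSigma(i+1)-\sum_p\frac{\ell_p-1}{d-1}\Qb_p\vGamma(i)\Qb_p-\frac{d\sigma^2}{d-1}\Ib .
\end{align*}
The recursion is monotone, and every $\vSigma(i)$ is block diagonal.

{\em Density evolution.} In \eqref{noise}, group $p$ now contributes $(d-1)(\ell_p-1)$ independent terms distributed as $\pm\Qb_p\eb(i)/(d-1)$. Since $\Qb_p$ commutes with $\vSigma(i)$,
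\[
\sum_p\|\vSigma(i)^{-1/2}\Qb_p\eb(i)\|^4\le\|\vSigma(i)^{-1/2}\eb(i)\|^4 .
\]
The bound on $\beta$ in Appendix C is therefore unchanged. The rest of that proof applies as written, and the conclusions of Theorem~\ref{thm:de} hold.

{\em Convergence.} The nonzero compatible subspaces form a compact set on which $\tr(\vDelta\vPi)$ is locally constant. The covering argument of Appendix A gives $c_0>0$ with
\[
G_V(a,h)\le[\tr(\vDelta\vPi)+\kappa\dim V]\,h+c_0
\]
for all compatible $V$. Every spectral projector of a block diagonal matrix is compatible. So Appendix D applies with $\tr(\vDelta\vPi)+\kappa j$ in place of $\gamma j$ in \eqref{window}. For $\vSigma=\vSigma(i)$ it yields a projector of rank $j\ge1$ with $\vSigma\succeq e^{-b}\|\vSigma\|\vPi$ and
\[
\tr[\vPi\vSigma^{-1}\cM(\vSigma)]\le\tr(\vDelta\vPi)+3\kappa j .
\]
This trace depends only on the diagonal blocks of $\cM(\vSigma)$.

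Let $\vOmega=\vDelta+9\kappa\Ib\preceq2\Ib$, and define $\Hb$ as in Appendix E. Under \eqref{large},
\[
\tr(\vOmega\vPi\Hb)\le\frac{4j\sigma^2e^b}{\|\vSigma\|}+\tr(\vDelta\vPi)+4\kappa j+2\kappa j\le\tr(\vOmega\vPi)-2\kappa j .
\]
Since $\vOmega\vPi\preceq2\vPi$ and $\Hb\preceq\Ib$, we get $\tr[\vPi(\Ib-\Hb)]\ge\kappa$. This is the inequality from which Appendix E derives \eqref{decay}. The exploration argument there holds with $B=(Ld\ell)^{i+1}$. Hence \eqref{bound} holds with $Ld\ell$ in place of $d\ell$, and the rates $\delta_p+\alpha$ are stably achievable. \hfill$\square$

\end{document}
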